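# Matching a pattern against every completion of an incomplete string

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakamoto's universal membership problem asks whether a pattern generates every completion of a string with missing symbols. It is in P for one-variable patterns. We ask what happens for a fixed number $k$ of variables, and show that the answer is governed by the *free* variables, those which occur only once. With no free variable the problem is in P. With two it is coNP-complete, even for a fixed binary pattern. With exactly one it has intermediate complexity: it is solvable in time $2^{O(\log^{k+1}n)}$ on strings of length $n$, while under the Exponential Time Hypothesis, for every $k\ge 23$, some fixed binary pattern admits no algorithm running in time $2^{o(\log^{k-21}n)}$. We also show that the problem is in P for all two-variable patterns and coNP-complete for a fixed four-variable pattern.

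## 1 Introduction.

Angluin [2] introduced patterns, strings of constants and variables, as descriptions of the strings obtained by substituting nonempty strings for the variables. Membership in a pattern language is NP-complete in general. It is in P once the number of repeated variables is bounded, however many other variables there are (cf. the survey [7]).

Sakamoto [9] carried the robust extensions of Boros, Ibaraki and Makino [4] over to one-variable patterns. An example may have missing symbols, and a robust hypothesis must be correct however they are filled in. To verify such a hypothesis he defined the *universal membership problem*, and he showed that it is in P for one variable. In that case the length of the example determines the length of the substitution. With several variables, different completions may be generated with different lengths, and we must decide whether these possibilities together cover all completions.

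Rampersad and Shallit [8] studied the existential question for finite languages given by automata, and proved it NP-complete. Amarilli, Monet, Raphaël and Salvati [1] studied counting the completions that belong to a fixed language. Their algorithms solve universal membership for unambiguous context-free languages and for primitive words, among others, and their lower bounds concern counting. Köppl and Olbrich [6] proved hardness results for repetition problems on degenerate strings. We know of no previous classification of universal membership for patterns with several variables.

In this study we obtain the following bounds. The number $k$ of variables is fixed, and ETH denotes the Exponential Time Hypothesis.

| Patterns | Upper bound | Lower bound |
|---|---|---|
| no free variable | P | |
| one free variable | time $2^{O(\log^{k+1}n)}$ | no $2^{o(\log^{k-21}n)}$ under ETH, for $k\ge23$ |
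| two free variables | coNP | coNP-hard, for $k\ge 23$ |
| all patterns, $k=2$ | P | |
| all patterns, $k=4$ | coNP | coNP-hard |

The upper bounds allow the pattern to be part of the input. The lower bounds hold for fixed patterns over two letters. Thus the variables that are harmless for complete data decide the complexity for incomplete data. Moreover, under ETH, fixed patterns give infinitely many different complexities strictly between P and coNP-complete.

The second row is the main result. Informally, a pattern with one free variable can keep using a missing symbol only by forcing it to be copied, and repeated copying makes the string grow geometrically. With $k$ variables, about $\log^k n$ symbols can be kept in use in this way. Section 4 proves the limit, and Section 5 attains it up to an additive constant in the exponent.

## 2 Preliminaries.

We fix an alphabet $\Sigma$ of $\sigma\ge2$ letters. A *$k$-variable pattern* $\pi$ is a nonempty string of letters and at most $k$ different variables. Its language $L(\pi)$ consists of the strings obtained by substituting a member of $\Sigma^+$ for each variable. A variable is *free* if it occurs exactly once in $\pi$, and *repeated* otherwise. Constants hidden in $O(\cdot)$ may depend on $k$ and $\sigma$.

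Let $w\in(\Sigma\cup\{\star\})^n$. A position carrying $\star$ is a *hole*. A *completion* of $w$ is obtained by writing a letter in each hole.

**Definition 1** ([9]) The *universal membership problem* $\forall\mathrm{Mem}(\pi,w)$ asks whether all completions of $w$ belong to $L(\pi)$.

We may assume $n\ge2$ and $|\pi|\le n$. For fixed $k$ the problem is in coNP.

**Definition 2** A *layout* $\lambda$ gives each variable $x$ a length $\lambda(x)\ge1$ so that $\pi$ has total length $n$. Each position $1,\dots,n$ then lies *under* a symbol of $\pi$. The *support* $S(\lambda)$ is the set of positions that are not under a free variable. For a repeated variable $x$ and $1\le i\le\lambda(x)$, the $i$-th positions of all occurrences of $x$ form a *class* of $x$.

There are at most $n^k$ layouts. A string in $\Sigma^n$ is generated with $\lambda$ iff it agrees with the constants of $\pi$ and is constant on each class. We say that $\lambda$ *fits* an incomplete string $u$ if some completion of $u$ is generated with $\lambda$. This can be tested in polynomial time. Put
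$$H=2\log_\sigma(4n^k).$$
A layout is *likely* for $u$ if it fits $u$ and its support contains at most $H$ holes of $u$. Note that $\sigma^H$ is polynomial in $n$.

We use ETH through the following result of Impagliazzo, Paturi and Zane [5]: under ETH, 3-colorability of graphs with $N$ vertices cannot be decided in time $2^{o(N)}$. Adding a vertex adjacent to all others gives the same statement for 4-colorability, which is also NP-complete.

## 3 Finding the polynomial cases.

We begin with a counting estimate of a kind that is standard in pattern avoidance (cf., e.g., [3]).

**Lemma 1** Suppose that all completions of $u$ belong to $L(\pi)$. Then either some fitting layout has no hole in its support, or at least two layouts are likely for $u$.

*Proof.* Let a fitting layout have $h$ holes in its support. At most $\lfloor h/2\rfloor$ classes consist of holes only, and the letters in all other holes of the support are prescribed. Hence the layout generates at most a fraction $\sigma^{-\lceil h/2\rceil}$ of the completions. The layouts that are not likely together generate at most $1/4$ of them. One layout with $h\ge1$ generates at most $1/2$. □

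**Theorem 1** For every fixed $k$, $\forall\mathrm{Mem}$ is in P for $k$-variable patterns without free variables.

*Proof.* Every support contains all positions. If $w$ has more than $H$ holes, we reject by Lemma 1. Otherwise we test all completions. □

Now let $\pi=\alpha y\beta$, where $y$ is the only free variable. We define a *search tree* with root $w$. A node $u$ is a leaf in the following cases, tested in this order.

1. It has at most $H$ holes. We test all its completions.
2. A fitting layout has no hole in its support. We accept $u$.
3. Fewer than two layouts are likely for $u$. We reject $u$.

Otherwise let $\lambda_u$ be a likely layout with the smallest support. This support consists of a prefix and a suffix, and it contains a hole. So it contains the leftmost or the rightmost hole of $u$. We choose one such hole, and its $\sigma$ fillings are the children of $u$. Passing to a child is a *left step* or a *right step*, accordingly.

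By Lemma 1, the answer for $w$ is yes iff all leaves are accepted. Each node takes polynomial time, so it remains to count the nodes. Different nodes are different strings. There are at most $(n+1)^2$ possible sets of holes, since such a set is determined by the numbers of left and right steps.

**Definition 3** Let $\lambda$ be likely for a node $u$, and let $v$ be the lexicographically first completion of $u$ generated with $\lambda$. The *record* of $(u,\lambda)$ consists of $\lambda$, the set of holes of $u$, and the letters of $v$ in those holes which lie in $S(\lambda)$.

There are only polynomially many records.

**Lemma 2** If $(u,\lambda)$ and $(u',\lambda)$ have the same record, then the positions of $S(\lambda)$ at which $u$ and $u'$ differ form a union of classes.

*Proof.* The corresponding completions $v$ and $v'$ agree in the holes that lie in $S(\lambda)$. So within $S(\lambda)$ they differ exactly where $u$ and $u'$ do. They agree under the constants of $\pi$, and each of them is constant on every class. □

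**Theorem 2** $\forall\mathrm{Mem}$ is in P for two-variable patterns.

*Proof.* If no variable is repeated, the usual string matching automata give a deterministic automaton of polynomial size for $L(\pi)$. We compute, from left to right, the set of states reached by completions of $w$. If no variable is free, Theorem 1 applies. So let $y$ be free and let $x$ occur $a\ge2$ times.

A layout is determined by $\ell=\lambda(x)$, and the supports form a chain under inclusion. Let $\lambda$ fit a node $u$. Then it fits every proper ancestor $v$ of $u$, and $S(\lambda_v)\subseteq S(\lambda)$, since otherwise $\lambda$ would be likely for $v$ with a smaller support. Thus $S(\lambda)$ contains all positions filled on the way to $u$.

An inner node $u$ has two different likely layouts $\lambda$ and $\lambda'$. We claim that their two records determine $u$. Suppose that another node has the same two records, and let $D\ne\emptyset$ be the set of positions at which it differs from $u$. These positions have been filled, so they lie in both supports. By Lemma 2, $D$ is a union of classes for each of the two layouts.

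In either layout, every occurrence of $x$ therefore contains $|D|/a$ elements of $D$, at the same offsets. The distance from the first element of $D$ to its $(|D|/a+1)$-th element is the distance between the starts of the first two occurrences of $x$. Up to a term independent of $\ell$, this distance is $(1-a)\ell$ if $y$ stands between these occurrences, and $\ell$ otherwise. Hence $D$ determines $\ell$, contradicting $\lambda\ne\lambda'$.

It follows that the search tree has polynomial size. □

In particular, the robust extension problem of [9] remains in NP for two-variable patterns. A guessed pattern is checked against a positive example by Theorem 2, and against a negative example by verifying that no layout fits.

## 4 Bounding the search for one free variable.

In this section $\pi=\alpha y\beta$ has at most $k-1$ repeated variables. We show that each node of the search tree is determined by $O(\log^k n)$ records along its path.

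Fix a node $u$, and number the steps from the root to $u$ by $1,2,\dots$. Step $t$ starts at a node $u_t$, uses the layout $\lambda_t=\lambda_{u_t}$, and fills a position $p_t$. The positions increase along the left steps and decrease along the right steps.

We say that $t$ *reaches* a step $i\le t$ if $p_i\in S(\lambda_t)$. Every step reaches itself. Since $u_t$ has more than $H$ holes, one of them lies under $y$ in $\lambda_t$. This gives the following property.

**(A)** If $t$ reaches a left step $i$, then $p_i$ lies under $\alpha$ in $\lambda_t$, and $t$ reaches all left steps before $i$. The same holds for right steps and $\beta$.

A *$t$-class* is a class of $\lambda_t$ contained in $\{p_1,\dots,p_{t-1}\}$. We also regard it as a set of steps.

**Definition 4** A set $D$ of steps is *$t$-closed* if every member of $D$ reached by $t$ belongs to a $t$-class contained in $D$. In particular, $t\notin D$. A set $Q$ of steps *guards* a set $T$ if there is no nonempty $D$ with $\min D\in T$ that is $t$-closed for all $t\in Q$.

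If $Q$ guards $T$ and $Q'$ guards $T'$, then $Q\cup Q'$ guards $T\cup T'$.

**Lemma 3** Let $Q$ guard the set of all steps. Then $u$ is determined by its set of holes together with the following data for each $t\in Q$: the record of $(u_t,\lambda_t)$, the position $p_t$, and the letter $u[p_t]$.

*Proof.* Let a node $u'$, with ancestors $u'_t$, have the same description. Put $D=\{i\mid u[p_i]\ne u'[p_i]\}$, and let $t\in Q$. Then $t\notin D$. The strings $u_t$ and $u'_t$ have the same holes, so they differ exactly at the positions $p_i$ with $i\in D$ and $i<t$. By Lemma 2, $D$ is $t$-closed. Since $Q$ guards all steps, $D$ is empty and $u=u'$. □

We construct a small $Q$ recursively. A *segment* is either an interval of steps or the set of all steps of one side in an interval. For a segment $I$, let $\kappa_t(I)$ be the number of variables that have a $t$-class inside $I$. The next lemma is what makes this number drop in the recursion.

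**Lemma 4** Let $I$ be a segment, $t\in I$ and $\Delta>0$. Assume that any two positions filled in $I$ on the same side are less than $\Delta$ apart. Let $i$ be a step before $I$ such that $p_i$ is at distance at least $\Delta$ from every position filled in $I$ on the side of $i$. If $i$ belongs to a $t$-class of $x$, then $x$ has no $t$-class inside $I$.

*Proof.* By symmetry let $i$ be a left step. Suppose that $C\ni i$ and $C'\subseteq I$ are $t$-classes of $x$. As sets of positions, $C'=C+\delta$ with $|\delta|<\lambda_t(x)$. The position $p_i+\delta$ lies in the same occurrence of $x$ as $p_i$, hence under $\alpha$. By (A) it is filled by a left step of $I$, so $\delta\ge\Delta$.

Since $x$ is repeated, $C$ contains another position $q$. If $q$ lies under $\alpha$, then $q+\delta$ and $p_i+\delta$ are both filled by left steps of $I$. Their distance is at least $\lambda_t(x)>\Delta$, a contradiction.

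If $q$ lies under $\beta$, then $q$ and $q+\delta$ are filled by right steps. The position $q$ is filled after $q+\delta$ and before step $t$. Thus both are filled in $I$, and their distance is $\delta\ge\Delta$, again a contradiction. □

Put $\rho=4/3$. A set of integers has *scale* $s$ if it lies in a half-open real interval of length $\rho^s$. To *split* it, we cut this interval into three half-open parts of lengths $\Delta,2\Delta,\Delta$, where $\Delta=\rho^s/4$. The union of two adjacent parts has scale $s-1$. A set of scale $0$ has at most one element.

We first treat one side alone. A step $t$ *exposes* a step $i\le t$ of the same side if $i$ is not the first step of a $t$-class lying entirely on that side. Every step exposes itself. By (A) and Definition 4 we have the following.

**(B)** If $D$ is $t$-closed and $t$ exposes $i=\min D$, then $D$ contains a step $i'$ of the opposite side such that $i<i'<t$ and $t$ reaches $i'$.

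**Lemma 5** Let $J$ be a one-sided segment whose positions have scale $s$. Let $T\subseteq J$, and assume $\kappa_t(J)\le j$ for all $t\in T$. Then there is $Q\subseteq T$ with $|Q|\le(s+1)^j$ such that every step of $T$ is exposed by a step of $Q$.

*Proof.* We may assume $T\neq\emptyset$, and use induction on $s$. For $t\in J$, a one-sided $t$-class whose first step is in $J$ lies inside $J$. Hence $Q=\{\max T\}$ suffices if $j=0$. It also suffices if $s=0$.

Otherwise split $J$ by positions into $J_1,J_2,J_3$, numbered in the order of the steps. Suppose that for some $t\in T\cap J_3$ no $t$-class inside $J$ meets $J_1$. Then $t$ exposes all of $J_1$, and induction on $J_2\cup J_3$ gives a total of at most $1+s^j$ steps.

If there is no such $t$, Lemma 4 gives $\kappa_t(J_3)\le j-1$ for all $t\in T\cap J_3$. Induction on $J_1\cup J_2$ and on $J_3$ then gives at most $s^j+s^{j-1}$ steps. Both totals are at most $(s+1)^j$. □

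For the two sides together we need a common coordinate. Let $l(t)$ be the position filled by the last left step up to and including $t$. Let $r(t)$ be $n+1$ minus the position filled by the last such right step. Either number is $0$ if there is no such step. Both functions are nondecreasing, and
$$z(t)=l(t)+r(t)$$
is strictly increasing with values in $\{1,\dots,n\}$.

**Lemma 6** Let $I$ be an interval of steps such that $z(I)$ has scale $s$. Let $T\subseteq I$, and assume $\kappa_t(I)\le j$ for all $t\in T$. Then $T$ is guarded by at most $2(s+1)^{j+1}$ steps.

*Proof.* We use induction on $s$. If $s=0$, then $|T|\le1$ and $T$ guards itself. If $j=0$, we take the last step of $T$ on each side. Indeed, let $t$ be one of these, and let $D$ be $t$-closed with $\min D\in T$ on the side of $t$. Then $\min D$ is the first step of a $t$-class, which lies inside $I$. This contradicts $j=0$.

Now let $s,j\ge1$, and split $I$ by $z$ into $I_1,I_2,I_3$. If $I_1$ or $I_3$ is empty, induction applies directly. Otherwise $z$ increases by more than $2\Delta$ from $\max I_1$ to $\min I_3$. By symmetry we may assume that $l$ increases there by more than $\Delta$. Then Lemma 4 applies to the segment $I_3$ and any left step of $I_1$.

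Let $T'$ consist of the steps in $T\cap I_3$ that reach all left steps of $I_1$. Let $T''=(T\cap I_3)\setminus T'$.

*Case 1. For some $t^*\in T'$, no $t^*$-class inside $I$ contains a left step of $I_1$.*

Then a $t^*$-closed set $D$ with $\min D\in I$ contains no left step of $I_1$. Apply Lemma 5 to the right steps of $T\cap I_1$, taking for $J$ all right steps of $I_1$. We obtain $Q_1\subseteq I_1$ with $|Q_1|\le s^j$.

The set $Q_1\cup\{t^*\}$ guards $T\cap I_1$. Indeed, if $D$ were closed for all these steps and $\min D\in T\cap I_1$, then $\min D$ would be a right step, and (B) would give a left step of $I_1$ in $D$. We guard $T\cap(I_2\cup I_3)$ by induction. The total is at most $2s^{j+1}+s^j+1$.

*Case 2. There is no such $t^*$.*

By Lemma 4, $\kappa_t(I_3)\le j-1$ for every $t\in T'$. By induction, $2s^j$ steps guard $T'$.

A step of $T''$ fails to reach some left step of $I_1$. By (A) it reaches no left step of $I_3$, and in particular it is a right step. Apply Lemma 5 to $T''$, taking for $J$ all right steps of $I_3$. We obtain at most $s^j$ members of $T''$, and by (B) they guard $T''$. We guard $T\cap(I_1\cup I_2)$ by induction. The total is at most $2s^{j+1}+3s^j$.

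Since $j\ge1$, both totals are at most $2(s+1)^{j+1}$. □

**Theorem 3** For every fixed $k$, $\forall\mathrm{Mem}$ is solvable in time $2^{O(\log^{k+1}n)}$ for $k$-variable patterns with one free variable.

*Proof.* Apply Lemma 6 to the set of all steps, with $j=k-1$ and $s=\lceil\log_\rho n\rceil$. By Lemma 3, every node is determined by $O(\log^k n)$ items of $O(\log n)$ bits each. This bounds the size of the search tree. □

## 5 Analyzing the difficulty of fixed patterns.

Let $\Sigma=\{0,1\}$. We first show that the exponent in Theorem 3 is optimal under ETH, up to an additive constant.

We use the separators $\sharp=01^40$, $\flat=01^50$ and $\natural=01^60$, and the patterns
$$
\begin{aligned}
\theta_1&=p_1c_1q_1\;p_1c'_1q_1,\\
\theta_2&=(p_2c_2q_2)^2\;b_2^2\;p_2c'_2,\\
\theta_3&=(p_3c_3q_3)^2\;b_3^2\;p_3c_3q_3\;p_3c'_3,\\
\theta_4&=(p_4c_4b_4c'_4q_4)^2,\\
\eta&=\flat\,c_1\,\sharp\,c'_1\,\sharp\,c_2\,\sharp\,c'_2\,\sharp\,c_3\,\sharp\,c'_3\,\sharp\,c_4\,\sharp\,c'_4\,\flat .
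\end{aligned}
$$
They contain 19 variables in all. For $d\ge1$, using further variables $v,v',x_1,\dots,x_d,y,y'$, define
$$
\begin{aligned}
\pi_d&=(v\,\eta\,v')^2\;\natural\;x_1^2\cdots x_d^2\;\theta_1\theta_2\theta_3\theta_4\;y,\\
\pi_\infty&=(v\,\eta\,v')^2\;\natural\;y'\;\theta_1\theta_2\theta_3\theta_4\;y .
\end{aligned}
$$
The pattern $\pi_d$ has $d+22$ variables, and only $y$ is free. The pattern $\pi_\infty$ has 23 variables, and only $y$ and $y'$ are free. The part before $\natural$ will select an error from a table, and the part after $\natural$ will locate that error in a completion.

The holes are arranged by a doubling construction in the spirit of Zimin's words [10]. For $d,s\ge0$ we define strings of indices of *type* $(d,s)$. If $d=0$ or $s=0$, such a string is $ii$ for an index $i$. Otherwise it is $(Z_1Z_2)^2$, where $Z_1$ has type $(d,s-1)$, $Z_2$ has type $(d-1,s)$, and the two have no index in common. By induction, a string of type $(d,s)$ contains $\binom{d+s}{d}$ different indices and has length at most $2\cdot4^{d+s}$.

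A *cell* is a pair $(i,f)$ of an index and a value. A string of cells is *uniform* if its cells with equal indices are equal. A uniform string whose index string is a square is itself a square.

**Lemma 7** Let $X$ be a non-uniform string of cells whose index string has type $(d,s)$. Then $X$ has a prefix $R_1^2\cdots R_e^2\,W$, where $0\le e\le d$, the $R_i$ are nonempty, and $W$ has one of the forms

1. $aa'$,
2. $(PaQ)^2\,B^2\,Pa'$,
3. $(PaQ)^2\,B^2\,PaQ\,Pa'$.

Here $a$ and $a'$ are different cells with the same index, and $B$ is nonempty.

*Proof.* If $d=0$ or $s=0$, then $X$ has form 1. Otherwise write $X=X_1X_2X_3$, where the parts have index strings $Z_1$, $Z_2$ and $Z_1Z_2$.

If $X_1$ is not uniform, we apply induction to it. So let $X_1$ be uniform, say $X_1=Y_1^2$. If $X_2$ is not uniform, induction gives a prefix of $X_2$ with at most $d-1$ squares, and we put $Y_1^2$ in front of it.

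In the remaining case $X_2=Y_2^2$. The string $X_1X_2$ is uniform, because its two parts share no index. Hence $X_3\ne Y_1Y_1Y_2Y_2$, and we consider the first mismatch. If it is in the first or second copy of $Y_1$, we obtain form 2 or 3, respectively, with $PaQ=Y_1$, $B=Y_2$ and $e=0$. If it is in the first or second copy of $Y_2$, we obtain form 2 or 3 with $PaQ=Y_2$, $B=R_1=Y_1$ and $e=1$. □

**Lemma 8** Let $d,s\ge1$, $r=\binom{d+s}{d}$ and $\pi\in\{\pi_d,\pi_\infty\}$. Given a graph $G$ with at most $rs$ vertices, we can construct an incomplete string $w$ such that all completions of $w$ belong to $L(\pi)$ iff $G$ is not 4-colorable. The construction takes time $2^{O(d+s)}$, with an absolute constant in the exponent.

*Proof.* After adding isolated vertices, divide the vertices into groups $V_1,\dots,V_r$ of size $s$. We use the cells $(i,f)$ where $f\in\{0,1\}^{2s}$ encodes a 4-coloring of $V_i$. Two cells $(i,f)$ and $(i',f')$ *clash* if $i=i'$ and $f\ne f'$, or if $i\ne i'$ and they color some edge within $V_i\cup V_{i'}$ improperly. Since $r\ge2$, the graph is 4-colorable iff we can choose one cell for each index with no clash.

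Let $M=|\pi|$. For a cell $a=(i,f)$ and $0\le j<M$, put
$$
\langle a\rangle=111\,0^i\,1\;0f[1]\,0f[2]\cdots0f[2s],\qquad
g_j(a)=0^{M-j}\langle a\rangle\,0^{M+j}.
$$
We extend $g_j$ to strings of cells by concatenation. For every such string $W$,
$$0^j\,g_j(W)=g_0(W)\,0^j. \tag{1}$$

For each ordered clashing pair $(a,a')$ and each $m\in\{1,2,3,4\}$, form an *entry* from $\eta$ by substituting $\langle a\rangle$ for $c_m$, $\langle a'\rangle$ for $c'_m$, and $0$ for the other six variables. The *table* $E$ is the concatenation of all entries, with an extra $0$ at each end.

Take a string of type $(d,s)$ on the indices $1,\dots,r$, and replace each index $i$ by $(i,\star^{2s})$. Call the result $Z$, and set
$$w=E\,E\;\natural\;g_0(Z)\,0^M .$$
There are at most $4r^216^s$ entries, and $r\le2^{d+s}$, so the time bound holds. The completions of $w$ correspond to the strings $X$ of cells with the same index string as $Z$. We call $g_0(X)0^M$ the *body* of the completion.

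*Suppose that $G$ is 4-colorable.* Choose $X$ according to one proper coloring, so that no two of its cells clash. Assume that $\pi$ generates this completion.

The separator $\natural$ occurs in it only once. Hence the image of $\eta$ is a factor of $EE$, and the images of all $c_m$ and $c'_m$ are factors of the body. In particular the latter contain no $1^4$. The runs of at least four 1's in the image of $\eta$ are therefore one run of length 5, seven of length 4, and one of length 5, in this order. So this image is exactly an entry, with its separators aligned.

It follows that the codes of two clashing cells occur in the body. But $111$ occurs in the body only at the start of a code, and the symbols after it determine the cell. Thus two cells of $X$ clash, a contradiction.

*Suppose that $G$ is not 4-colorable,* and take any $X$. If $X$ is not uniform, take the prefix $R_1^2\cdots R_e^2W$ given by Lemma 7. If $X$ is uniform, it is a square whose first half contains a cell of every index, and two of these cells clash. In this case we take $e=0$ and
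$$W=X=(PaBa'Q)^2,$$
where $B$ may be empty. We call this form 4. In all cases $a$ and $a'$ clash. Let $m$ be the number of the form of $W$, and put $P=Q=\varepsilon$ if $m=1$.

For $\pi_d$, substitute $g_0(R_i)$ for $x_i$ when $i\le e$, and $0$ when $i>e$. For $\pi_\infty$, substitute $g_0(R_1^2\cdots R_e^2)$ for $y'$ when $e>0$, and $0$ when $e=0$. Substitute $0$ for all variables of the three blocks $\theta_i$ with $i\ne m$.

The part of $\pi$ between $\natural$ and $\theta_m$ now has image $g_0(R_1^2\cdots R_e^2)\,0^j$, and the part between $\theta_m$ and $y$ has image $0^{j'}$, where $j+j'<M$. In $\theta_m$ substitute
$$
p_m\mapsto g_j(P)\,0^{M-j},\qquad c_m\mapsto\langle a\rangle,\qquad c'_m\mapsto\langle a'\rangle,\qquad q_m\mapsto0^{M+j}g_j(Q).
$$
Also substitute $g_j(B)$ for $b_m$ if $m\in\{2,3\}$, and $0^{M+j}g_j(B)\,0^{M-j}$ if $m=4$. All these strings are nonempty.

The image of $\theta_m$ is $g_j(W)$, with its last $M+j$ zeros removed if $m\in\{2,3\}$. By (1), the image of the part between $\natural$ and $y$ is a prefix of
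$$g_0(R_1^2\cdots R_e^2\,W)\,0^{j+j'}.$$
This is a proper prefix of the body, and $y$ takes the rest of the body. Finally, the image of $\eta$ is an entry, so we can choose nonempty images of $v$ and $v'$ that turn $v\eta v'$ into $E$. Hence the completion belongs to $L(\pi)$. □

**Theorem 4** Assume ETH, and let $k\ge23$. For the fixed $k$-variable pattern $\pi_{k-22}$, which has one free variable, $\forall\mathrm{Mem}$ cannot be solved in time $2^{o(\log^{k-21}n)}$.

*Proof.* Put $d=k-22$. For a graph with $N$ vertices, choose the least $s\ge1$ with $s\binom{d+s}{d}\ge N$. Since $\binom{d+s}{d}\ge s^d/d!$, we have $s=O(N^{1/(d+1)})$. Lemma 8 produces a string of length $n=2^{O(s)}$ in time $2^{o(N)}$. Then $\log^{d+1}n=O(N)$, so an algorithm of the stated speed would decide 4-colorability in time $2^{o(N)}$. □

**Corollary 1** Assume ETH. For every $d\ge1$, universal membership for $\pi_d$ is neither in P nor coNP-hard. Moreover, the problem for $\pi_{d+23}$ is not polynomial-time reducible to the problem for $\pi_d$.

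*Proof.* The problem is not in P by Theorem 4. By Theorem 3, every problem reducible to it is solvable in time $2^{O(\log^{d+23}n)}$. Under ETH this excludes non-4-colorability, and by Theorem 4 it excludes the problem for $\pi_{d+23}$. □

A second free variable removes the bound on $d$.

**Theorem 5** $\forall\mathrm{Mem}$ is coNP-complete for the fixed pattern $\pi_\infty$, which has two free variables.

*Proof.* For a graph with $N\ge2$ vertices, apply Lemma 8 with $d=s=\lceil\log_2N\rceil$. Then $r\ge2^s\ge N$, and the construction takes polynomial time. □

With three free variables, one repeated variable is enough.

**Theorem 6** $\forall\mathrm{Mem}$ is coNP-complete for a fixed four-variable pattern over $\{0,1\}$.

*Proof.* We first use the letters $0,1,a,A,B$, and allow only $0$ and $1$ in holes. Let
$$\pi=y_1\,AxA\,y_2\,BxB\,y_3 .$$

Take a 3-CNF whose clauses and Boolean variables are numbered from 1. Write $(v,\epsilon)$ for the literal that is false when variable $v$ has value $\epsilon$. By repeating literals, give each clause four literals, indexed by $c\in\{0,1\}^2$. If literal $c$ of clause $i$ is $(v,\epsilon)$, form the *block*
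$$A\,a^ic\,A\star A\,a^v\epsilon\,A .$$
Let $U$ be the concatenation of all blocks. For each clause $i$ form the *field* $a^i\!\star\!\star\,A\,0$, and for each variable $v$ the field $1\,A\,a^v\star$. If $F_1,\dots,F_m$ are all the fields, set
$$w=a\,U\,a\,B\,F_1\,B\cdots B\,F_m\,B\,a .$$

*Claim: A completion belongs to $L(\pi)$ iff $AFA$ occurs in the completed $U$ for some completed field $F$.*

The condition is sufficient, by substituting $F$ for $x$. Conversely, because of $BxB$, the image of $x$ is either a field $F$ or begins with $FB$ for a field $F$. Because of $AxA$, the string $AF$ then occurs. It has two $A$'s and no $B$, whereas each field has only one $A$, so it lies in $aUa$. It ends in a bit, so it is not followed by $B$. Thus the image of $x$ is $F$, and $AFA$ occurs in $U$. This proves the claim.

Read the holes of the variable fields as a truth assignment, and the holes of each clause field as the choice of one literal. By the claim, a completion lies outside $L(\pi)$ iff every block of a false literal has $0$ in its hole and every chosen block has $1$. Such a completion exists iff the formula is satisfiable.

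To pass to two letters, encode each letter of $w$ and each constant of $\pi$ as $111\,0e_1\,0e_2\,0e_3\,0$, with distinct triples $e_1e_2e_3$. Use $000$ for $0$, $001$ for $1$, and $00\star$ for a hole. The factor $111$ occurs only at the start of a codeword. Hence the constants of the pattern are aligned with codewords in every match, each variable takes a whole number of codewords, and the equivalence is preserved. □

Two questions remain open. The first is the exact exponent for one free variable, which under ETH lies between $k-21$ and $k+1$. The second concerns three variables. Theorems 1 and 3 and the automaton argument in Theorem 2 give polynomial or quasi-polynomial algorithms unless exactly two of the three variables are free. The remaining case includes the pattern $yxxy'$, and with it the problem of deciding whether an incomplete string has a square-free completion.
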